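# Confining deep denoisers to the data subspace by noise conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The success of diffusion models in high dimension is usually attributed to low-dimensional structure in the data. For data in a linear subspace, existing guarantees build this structure into the architecture or assume that training finds a global minimizer. We ask whether the non-convex denoising loss of an ordinary network has local minima that miss it, and show that it has none once the first layer receives the noise level. For every finite training set, every finite noise schedule, and ReLU denoisers of any depth and width, each local minimum of the unregularized loss depends only on the projection of its input onto the span of the data, and takes values in that span. In contrast, without noise conditioning even all global minima can depend on the orthogonal noise. Furthermore, for arbitrary data in a subspace and general activations, the ambient dimension adds no components to the sublevel sets of the loss. With a learned linear skip, every local minimum applies the optimal linear filter on the Gaussian directions of the data. Finally, the same argument shows that local minima of deep ReLU networks on Gaussian multi-index models ignore all irrelevant directions, without weight decay.

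## 1 Introduction

Training a diffusion model is a non-convex regression problem: a network learns to recover a clean sample from a noisy copy (Ho et al., 2020). The noise fills the ambient space, whereas the data are thought to occupy a small part of it. We ask whether local minimality alone forces the network to discard the rest.

The standard model for this question places the data in an unknown linear subspace $\mathcal T\subseteq\mathbb R^d$ with orthogonal projection $P$. At each noise level $t$, the optimal denoiser then satisfies
$$D(x,t)=P\,D(Px,t)\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$
We call a denoiser with this property *confined*. Confinement of the optimal denoiser underlies the statistical rates that are governed by $\dim\mathcal T$ in place of $d$ (Chen et al., 2023; Oko et al., 2023; Boffi et al., 2024).

These rates hold for exact empirical risk minimizers over tailored or constrained classes. Zeno et al. (2023) prove (1) for shallow interpolating networks of minimal norm. A network of fixed size trained by local search is in neither situation, and it may be far from the optimal denoiser. Experiments nevertheless indicate that such networks tolerate a large ambient dimension when they predict the clean sample (Li & He, 2025). To our knowledge, it has been open whether a local minimum of a deep non-linear denoiser can violate (1).

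Averaging over the orthogonal noise does not decide this. It shows that some confined network is at least as good as a given one, but that network may be far away in parameter space. A local minimum could conceivably use the noise as a coin for choosing among several equally good solutions. We rule this out.

### 1.1 Our Contributions

We prove five results on the interplay of the loss landscape, the data subspace, and the architecture.

- *Main result:* Noise conditioning excludes unconfined local minima. Suppose that the data follow a finite training set, or any finite Gaussian mixture, in $\mathcal T$, and that the first layer receives the noise level. Then every local minimum of a ReLU denoiser of any depth and width is confined (Theorem 8). No regularization, overparameterization, or small loss is assumed.

- *No new valleys:* For arbitrary data in $\mathcal T$ and general activations, each strict sublevel set of the loss has at most as many path components as in dimension $\dim\mathcal T$ (Proposition 7).

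- *Limits of blind denoising:* An ordinary bias cannot replace noise conditioning. We give a planar example in which global minima exist and none is confined (Theorem 10).

- *Exact filtering:* If the data have independent Gaussian directions and the network has a learned linear skip, every local minimum is the optimal linear filter on these directions. This holds for data, noise, velocity, and score prediction (Theorem 11).

- *Multi-index models:* With Gaussian inputs, every local minimum of the unregularized squared loss of a deep ReLU network with biases is a function of the index variables (Corollary 12).

Our starting point is an argument of Zimmermann, Grillo, Balakin and Loho (2026, Proposition 8) for shallow, bias-free teacher–student networks with non-negative output weights. It has three steps. A trace identity, summing curvatures along *normal* and *shear* motions, shows that stretching the irrelevant weight components is flat to second order. A *radial* motion turns this into a statement about the second moment of the student. Convexity of the student then gives a contradiction unless those components vanish.

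We carry the first two steps over to denoising. The noise level supplies the shear, and the trace identity becomes a heat equation, which we use to all orders. The third step fails with signed weights or depth. We replace it by a rigidity theorem: the Gaussian second moment of a piecewise affine map cannot stay constant while the map moves (Proposition 9).

### 1.2 Related Work

**Diffusion models on subspaces.** Chen et al. (2023) use a linear encoder and decoder of known latent dimension. Oko et al. (2023) use sparse networks, and Boffi et al. (2024) use norm balls of infinitely wide shallow networks. All three assume exact risk minimization. The closest structural result is Theorem 2 of Zeno et al. (2023), which gives (1) for one hidden layer and global minimizers of the weight norm under interpolation constraints. We treat all local minima of the loss itself, at any depth.

**Prediction targets and blind denoisers.** Explanations of the experiments of Li & He (2025) include bounds for models with a linear bottleneck (Kim, 2026) and signal-to-noise effects (Martin et al., 2026). Kadkhodaie et al. (2026) show that a denoiser which is not told the noise level can infer it when the data are low-dimensional. The same mechanism produces our counterexample.

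**Learning the relevant subspace.** Mousavi-Hosseini et al. (2023) show that sufficiently strong weight decay drives the first layer of a shallow network into the index subspace. Tsikouras et al. (2026) obtain this at second-order stationary points of smooth deep networks for every positive weight decay. They use Stein's identity between the curvature in the bias and the derivative in the weights, which is the second-order form of our heat equation. They also observe that their conclusion about weights is false without regularization. We show that the conclusion about the represented function survives, for the exact ReLU. The result of Zimmermann et al. (2026) needs neither biases nor regularization, but is restricted to convex one-hidden-layer students.

**Gaussian integrals over polyhedra.** Reducing such integrals to integrals over faces is classical (Tallis, 1965). To compare the resulting terms, we use the independence argument for iterated integrals of Deneufchâtel et al. (2011), together with a variant of Liouville's theorem that the error function is not elementary. We prove the versions that we need.

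## 2 Preliminaries

Throughout, $\mathcal T\subseteq\mathbb R^d$ is a linear subspace, $P$ is the orthogonal projection onto it, and $Q=I-P$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$. The noise level $t$ ranges over a finite set. Each level has a signal scale $\alpha_t\ge0$, a noise scale $\sigma_t>0$, and a weight $\pi_t>0$.

A map is *piecewise affine* if it is continuous and agrees at each point with one of finitely many affine maps. This class is closed under stacking and composition. It contains all networks built from affine layers, ReLU or leaky ReLU units, max-pooling, and residual connections.

**Definition 1 (Denoisers).** A *denoiser* with parameter $\theta=(A,\eta,W,V)$ represents
$$D_\theta(x,t)=A\,\Psi_\eta(Wx+Ve_t,\;t)\in\mathbb R^d.$$
The matrices $A,W,V$ are unconstrained, and the vectors $e_t$ form a fixed embedding of the noise levels. The *body* $\Psi_\eta(\cdot,t)$ collects the remaining layers. It is assumed continuous with at most linear growth. The denoiser is *noise-conditioned* if there is a vector $v$ with $\langle v,e_t\rangle=\sigma_t$ for all $t$.

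Noise conditioning holds for $e_t=(1,\sigma_t)$, for a separate bias at each level, and for an ordinary bias when there is only one level. Several layers that read the input can be stacked into $W$. An output bias is a constant coordinate of the body.

**Definition 2 (Denoising loss).** Let the data $X$ be a square-integrable random vector in $\mathcal T$, let $G\sim\mathcal N(0,I_d)$ be independent of $X$, and put $X_t=\alpha_tX+\sigma_tG$. The *denoising loss* is
$$\mathscr L(\theta)=\tfrac12\sum_t\pi_t\,\mathbb E\|D_\theta(X_t,t)-X\|^2 .$$

If $X$ is uniform on a training set, this is the objective of training with fresh noise at every step. Local minima need not be strict.

**Separating signal and noise.** Our arguments apply to a larger class of regression problems.

**Definition 3 (Split problems and motions).** A *split problem* consists, for each $t$, of a square-integrable pair $(S_t,Y_t)$ and an invertible linear map $\Gamma_t$ of $\mathcal T^\perp$. The signal $S_t$ has full support in $\mathcal T$. Let $Z$ be an independent standard Gaussian vector in $\mathcal T^\perp$. The *risk* of a continuous predictor $f$ of at most linear growth is
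$$\mathscr R(f)=\tfrac12\sum_t\pi_t\,\mathbb E\|f(S_t+\Gamma_tZ,t)-Y_t\|^2 .$$
For $b\in\mathcal T^\perp$ and $c\ge0$, put
$$f^{b,c}(x,t)=f(Px+c\,Qx+\Gamma_tb,\;t).$$
We call $f$ *stable* if $(a,b,c)\mapsto\mathscr R(af^{b,c})$ has a local minimum at $(1,0,1)$. Varying $a$, $b$, and $c$ gives the *radial*, *shear*, and *normal* motion, respectively.

Denoising is the split problem with $S_t=PX_t$, $Y_t=X$, $Z=QG$, and $\Gamma_t=\sigma_tI$.

**Lemma 4 (Local minima are stable).** If $\theta$ is a local minimum of $\mathscr L$ for a noise-conditioned denoiser, then $D_\theta$ is stable and takes values in $\mathcal T$.

The proof (Appendix A.1) realizes the three motions by continuous changes of $A$, $W$, and $V$.

**From the risk to one function of the noise.** Freezing $Z$ at $y\in\mathcal T^\perp$ gives the *frozen risk* and the *frozen second moment*,
$$H(y)=\tfrac12\sum_t\pi_t\,\mathbb E\|f(S_t+\Gamma_ty,t)-Y_t\|^2,\qquad M(y)=\sum_t\pi_t\,\mathbb E\|f(S_t+\Gamma_ty,t)\|^2 .$$
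Both are continuous with at most quadratic growth, and
$$u(b,c):=\mathscr R(f^{b,c})=\mathbb E\,H(b+cZ).\tag{2}$$
Hence $\partial_cu=c\,\Delta_bu$ for $c>0$: at $c=1$, the shear curvatures sum to the normal derivative. The next lemma is the strong minimum principle for this heat equation.

**Lemma 5 (Minimum principle).** Let $H$ be continuous with at most quadratic growth. If $(b,c)\mapsto\mathbb E\,H(b+cZ)$ has a local minimum at $(0,1)$, then $H$ is constant.

The proof (Appendix A.1) reads off a descent curve from the first non-constant Hermite component of $H$.

## 3 Properties of Local Minima

Two properties hold for arbitrary data and bodies. The first says that, at a local minimum, the value of the orthogonal noise affects neither the risk nor the second moment.

**Proposition 6 (Flatness).** If $f$ is stable, then $H$ and $M$ are constant.

The proof (Appendix A.2) uses Lemma 5 twice. Once $H$ is constant, all nearby predictors $f^{b,c}$ are local minima as well. Their stationarity under the radial motion expresses their second moments through their common risk.

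The second property is global. Call $\theta$ *intrinsic* if $WQ=0$ and $QA=0$. The restriction $\mathscr L_{\mathcal T}$ of $\mathscr L$ to intrinsic parameters is the denoising loss of the same architecture with $\mathbb R^d$ replaced by $\mathcal T$.

**Proposition 7 (No new valleys).** Let the denoiser be noise-conditioned and let $\ell>0$. Every path component of $\{\mathscr L<\ell\}$ contains an intrinsic parameter. Consequently, $\{\mathscr L<\ell\}$ has at most as many path components as $\{\mathscr L_{\mathcal T}<\ell\}$.

The proof (Appendix A.2) trades noise for bias along a Brownian path, on which the loss is a martingale.

## 4 Confinement for Piecewise Affine Denoisers

A *finite Gaussian mixture in $\mathcal T$* may have degenerate components. In particular, every finite training set in $\mathcal T$ is one.

**Theorem 8 (Main Result).** Let $X$ be a finite Gaussian mixture in $\mathcal T$, and let the denoiser be noise-conditioned with piecewise affine body. Then every local minimum $\theta$ of $\mathscr L$ satisfies
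$$D_\theta(x,t)=P\,D_\theta(Px,t)\qquad\text{for all }x\in\mathbb R^d\text{ and all }t.$$

The network is told neither $\mathcal T$ nor its dimension, so we may take $\mathcal T$ to be the span of the training set. At a local minimum, any sampler with steps of the form $x\mapsto\lambda x+\mu D_\theta(x,t)+\nu G$ therefore decouples. It runs an intrinsic network on $\mathcal T$, and on $\mathcal T^\perp$ it behaves exactly as with the optimal denoiser.

By Proposition 6, it remains to pass from a constant second moment to independence of the noise.

**Proposition 9 (Rigidity).** Let $g\colon\mathbb R^k\times\mathbb R\to\mathbb R^m$ be piecewise affine. If
$$\tau\longmapsto\int\|g(x,\tau)\|^2\,d\gamma_k(x)$$
is constant, then $g$ does not depend on $\tau$.

Both the piecewise affine structure and the Gaussian measure matter. The smooth map $(\cos\tau,\sin\tau)$ has constant second moment. So does a piecewise affine bump that slides back and forth inside an interval carrying the uniform measure.

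*The polynomial part of a Gaussian integral.* The idea of the proof (Appendix A.3) is visible for $g(x,\tau)=[x+\tau]_+$. For any base point $\tau_0$, its second moment is
$$(1+\tau^2)\,\Phi(\tau_0)\;+\;(1+\tau^2)\int_{\tau_0}^{\tau}\phi\;+\;\tau\phi(\tau).$$
The first term is a polynomial. Its leading coefficient is the Gaussian mean of $(\partial_\tau g)^2$ at $\tau_0$. The other terms come from the moving kink and are transcendental.

In general, the moving faces of the linear regions contribute iterated integrals of Gaussian densities. We show that no combination of these can cancel a polynomial. A constant second moment therefore forces the Gaussian mean of $\|\partial_\tau g\|^2$ to vanish.

## 5 Unconfined minima for blind denoisers

A denoiser is *blind* if it does not depend on $t$. The orthogonal noise then carries information about the level, and a single ReLU unit can exploit it.

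**Theorem 10 (Blind global minima need not be confined).** Let $d=2$, $\mathcal T=\mathbb R\times\{0\}$, and $X=(\xi,0)$ with $\xi\sim\mathcal N(0,1)$. Let $\alpha_t^2+\sigma_t^2=1$, where the $\sigma_t$ are not all equal. Take $e_t=1$ and the body $\Psi(z_1,z_2,z_3)=(1,z_1,z_2,[z_3]_+)$. Then $\mathscr L$ attains its minimum, and no global minimizer is confined.

The proof (Appendix A.4) shows that the best confined blind denoiser is linear, while its residual correlates with an oblique ReLU unit. After replacing $e_t=1$ by $e_t=(1,\sigma_t)$, Theorem 8 applies and every local minimum is confined.

## 6 Consequences for skip connections and regression

Noise and score prediction have targets outside $\mathcal T$, and data may have full rank. A learned linear skip handles both, as long as the additional directions are Gaussian.

Let $X=X'+N$, where $X'$ is a finite Gaussian mixture in $\mathcal T$ and $N\sim\mathcal N(0,\Sigma)$ is an independent, possibly degenerate, vector in $\mathcal T^\perp$. As before, $X_t=\alpha_tX+\sigma_tG$. Fix real numbers $p_t,q_t$ and consider the model
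$$F(x,t)=B_tx+o_t+D_\theta(x,t).$$
Here $B_t$ and $o_t$ are trainable, the body is piecewise affine, and the $e_t$ are distinct standard basis vectors.

**Theorem 11 (Exact filtering).** Every local minimum of $\frac12\sum_t\pi_t\,\mathbb E\|F(X_t,t)-p_tX-q_tG\|^2$ satisfies
$$F(x,t)=P\,F(Px,t)+K_tQx,\qquad K_t=(p_t\alpha_t\Sigma+q_t\sigma_tI)(\alpha_t^2\Sigma+\sigma_t^2I)^{-1},$$
where $K_t$ acts on $\mathcal T^\perp$.

For $(p_t,q_t)=(1,0)$, the map $K_t$ is the Wiener filter. For score matching on a subspace we have $\Sigma=0$ and $(p_t,q_t)=(0,-1/\sigma_t)$, so the second term is $-Qx/\sigma_t^2$. Every local minimum thus has the decomposition on which Chen et al. (2023) base their architecture, with the correct subspace.

**Corollary 12 (Multi-index models).** Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ with $\Sigma\succ0$. Let $Y$ be square-integrable, and suppose that $\mathbb E[Y\mid X]$ is a function of $U^\top X$ for some matrix $U$. Let $f_\theta(x)=A\Psi_\eta(Wx+v)$ have a trainable bias $v$ and a piecewise affine body. At every local minimum of $\mathbb E\|f_\theta(X)-Y\|^2$, the function $f_\theta(x)$ depends only on $U^\top x$.

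Both proofs (Appendix A.5) rewrite the loss as the risk of a split problem.

## 7 Conclusion and Limitations

For a noise-conditioned ReLU denoiser, confinement to the data subspace is a consequence of local minimality. The Gaussian mixture assumption covers every finite training set and is used only to apply Proposition 9. We do not know how to remove it for population distributions.

**Conjecture 13.** Theorem 8 holds for every compactly supported data distribution in $\mathcal T$.

For smooth activations we obtain only Propositions 6 and 7. Continuous noise schedules, curved data manifolds, and first layers with shared weights are not covered. Our conclusion concerns the represented function, so hidden units may still read the noise if their contributions cancel. Finally, we do not claim that local minima exist for every architecture, that they denoise well inside $\mathcal T$, or that a given algorithm reaches them quickly.

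## References

N. M. Boffi, A. Jacot, S. Tu, and I. Ziemann. Shallow diffusion networks provably learn hidden low-dimensional structure. arXiv:2410.11275, 2024.

M. Chen, K. Huang, T. Zhao, and M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. In *ICML*, 2023.

M. Deneufchâtel, G. H. E. Duchamp, V. Hoang Ngoc Minh, and A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. In *Algebraic Informatics (CAI)*, 2011.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. In *NeurIPS*, 2020.

Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, and E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.

D. Kim. Analyzing learning-dynamics across loss and prediction choices for diffusion models. arXiv:2611.17967, 2026.

T. Li and K. He. Back to basics: Let denoising generative models denoise. arXiv:2511.13720, 2025.

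S. Martin, A. Gagneux, Q. Bertrand, R. Emonet, and M. Massias. Beyond the manifold hypothesis: Hybrid spectral parameterizations for flow matching. arXiv:2609.32432, 2026.

A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, and M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. In *ICLR*, 2023.

K. Oko, S. Akiyama, and T. Suzuki. Diffusion models are minimax optimal distribution estimators. In *ICML*, 2023.

G. M. Tallis. Plane truncation in normal populations. *Journal of the Royal Statistical Society, Series B*, 27, 1965.

N. Tsikouras, Y. Pantis, I. Mitliagkas, and C. Tzamos. A derandomization framework for structure discovery: Applications in neural networks and beyond. In *ICLR*, 2026. arXiv:2510.19382.

C. Zeno, G. Ongie, Y. Blumenfeld, N. Weinberger, and D. Soudry. How do minimum-norm shallow denoisers look in function space? In *NeurIPS*, 2023.

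J. P. Zimmermann, M. Grillo, A. Balakin, and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## A Proofs

The subsections follow the order of Sections 2–6.

### A.1 Auxiliary Lemmas

**Proof of Lemma 4.** Choose $v$ with $\langle v,e_t\rangle=\sigma_t$ for all $t$, and put
$$\theta^{a,b,c}=\bigl(aA,\;\eta,\;W(P+cQ),\;V+Wb\,v^\top\bigr).\tag{3}$$
Its first layer computes $W(Px+cQx+\sigma_tb)+Ve_t$, so it represents $aD_\theta^{b,c}$. The parameter depends continuously on $(a,b,c)$ and equals $\theta$ at $(1,0,1)$. Hence $D_\theta$ is stable.

Next replace $A$ by $(P+aQ)A$. Since $QX=0$, the loss becomes a constant plus
$$\tfrac12a^2\sum_t\pi_t\,\mathbb E\|QD_\theta(X_t,t)\|^2 .$$
Local minimality at $a=1$ forces the sum to vanish. Each $X_t$ has full support and $D_\theta$ is continuous, so $QD_\theta=0$ everywhere. ∎

**Proof of Lemma 5.** Let $(h_\nu)$ be the orthonormal Hermite basis for the law of $Z$, and let $H^{(r)}$ be the component of $H$ of degree $r$. Fix $y$ and $|\varepsilon|<1$. The law $\mathcal N(\varepsilon y,(1-\varepsilon^2)I)$ has a square-integrable density with respect to the law of $Z$. By Mehler's formula, its Hermite coefficients are $\varepsilon^{|\nu|}h_\nu(y)$. Parseval's identity gives the convergent power series
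$$\mathbb E\,H\bigl(\varepsilon y+\sqrt{1-\varepsilon^2}\,Z\bigr)=\sum_{r\ge0}\varepsilon^rH^{(r)}(y).$$

Suppose that $H$ is not constant, and let $r\ge1$ be minimal with $H^{(r)}\neq0$. This polynomial has Gaussian mean zero, so $H^{(r)}(y)<0$ for some $y$. For this $y$, the series is
$$\mathbb E\,H(Z)+\varepsilon^rH^{(r)}(y)+O(\varepsilon^{r+1}),$$
which is less than $\mathbb E\,H(Z)$ for small $\varepsilon>0$. Since $(\varepsilon y,\sqrt{1-\varepsilon^2})\to(0,1)$, this contradicts local minimality. ∎

### A.2 Properties of Local Minima

**Proof of Proposition 6.** Write $\rho(a,b,c)=\mathscr R(af^{b,c})$. Let $O$ be an open neighborhood of $(1,0,1)$ on which $\rho\ge\mathscr R(f)$. By (2) and Lemma 5, $H$ is constant. Thus $\rho(1,b,c)=\mathscr R(f)$ for all $(b,c)$. Every point $(1,b,c)\in O$ therefore minimizes $\rho$ over $O$, and $\partial_a\rho(1,b,c)=0$.

Expanding the square gives
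$$\rho(a,b,c)=\tfrac12a^2\,m(b,c)-a\,l(b,c)+\mathscr R(0),\qquad m(b,c)=\mathbb E\,M(b+cZ),$$
where $l$ is the correlation of $f^{b,c}$ with the target. For $(1,b,c)\in O$, stationarity in $a$ gives $l=m$, and hence
$$m(b,c)=2\bigl(\mathscr R(0)-\mathscr R(f)\bigr).$$
So $m$ is constant near $(0,1)$. Lemma 5, applied to $M$, shows that $M$ is constant. ∎

**Proof of Proposition 7.** Let $\mathscr L(\theta)<\ell$, and define $H$ and $u$ for $f=D_\theta$. Let $(b_s)_{0\le s\le1}$ be a standard Brownian motion in $\mathcal T^\perp$. By (2) and (3),
$$N_s:=\mathscr L\bigl(\theta^{1,\,b_s,\,\sqrt{1-s}}\bigr)=u\bigl(b_s,\sqrt{1-s}\bigr)=\mathbb E\bigl[H(b_1)\,\big|\,b_r,\ r\le s\bigr].$$
This is a continuous non-negative martingale with $N_0=\mathscr L(\theta)$. Doob's maximal inequality gives
$$\Pr\Bigl(\max_{0\le s\le1}N_s\ge\ell\Bigr)\le\frac{\mathscr L(\theta)}{\ell}<1 .$$
Some continuous sample path therefore yields a path in $\{\mathscr L<\ell\}$ from $\theta$ to a parameter with first layer $WP$.

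From there, replace $A$ by $(P+aQ)A$ and decrease $a$ from $1$ to $0$. As in the proof of Lemma 4, the loss does not increase. The endpoint is intrinsic. The inclusion $\{\mathscr L_{\mathcal T}<\ell\}\subseteq\{\mathscr L<\ell\}$ thus induces a surjection on path components. ∎

### A.3 Confinement for Piecewise Affine Denoisers

We first define the polynomial part and show that it is well defined. We then compute it for integrals over polyhedra and deduce Proposition 9 and Theorem 8.

**Exponential polynomials.** An *exponent* is a real polynomial $q$ of degree at most two with $q(0)=0$. Let $\mathcal K$ be the ring of finite sums $\sum_qp_qe^q$, with distinct exponents $q$ and real polynomials $p_q$.

The difference of two distinct exponents tends to $\pm\infty$ at least linearly as $\tau\to+\infty$. If not all $p_q$ vanish, one term therefore dominates, and the sum equals $p_qe^q(1+O(e^{-\delta\tau}))$ for some $q$ and some $\delta>0$. In particular, the representation is unique.

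The quotient field $\mathcal F$ of $\mathcal K$ consists of meromorphic functions and is closed under differentiation. Every non-zero $F\in\mathcal F$ satisfies
$$F(\tau)=\varrho(\tau)\,e^{q(\tau)}\bigl(1+O(e^{-\delta\tau})\bigr)\qquad(\tau\to+\infty)\tag{4}$$
for a non-zero rational function $\varrho$, an exponent $q$, and some $\delta>0$.

**Iterated integrals.** A *letter* is an affine function $h$ of $\tau$ with positive slope $h'$. Put $\phi_h=\phi\circ h\in\mathcal K$. Fix $\tau_0\in\mathbb R$. For finite words $w$ in the letters, define entire functions by
$$I_\varnothing=1,\qquad I_{hw}(\tau)=\int_{\tau_0}^{\tau}\phi_h(s)\,I_w(s)\,ds .$$

**Lemma 14 (Independence).** The functions $I_w$ are linearly independent over $\mathcal F$.

**Proof of Lemma 14.**

*Step 1 (No non-trivial real combination $\sum_h\lambda_h\phi_h$ has an antiderivative in $\mathcal F$).* Otherwise, the function
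$$J(\tau)=\sum_h\lambda_h\int_\tau^\infty\phi_h=\sum_h\frac{\lambda_h}{h'}\,\phi_h(\tau)\,\mathsf m(h(\tau))$$
would lie in $\mathcal F$. Here $\mathsf m=(1-\Phi)/\phi$ is the Mills ratio. Repeated integration by parts gives its asymptotic expansion
$$\mathsf m(s)\sim\sum_{j\ge0}(-1)^j(2j-1)!!\;s^{-2j-1}\qquad(s\to+\infty).\tag{5}$$

Among the letters with non-zero coefficient, let $h$ be the one that is smallest for large $\tau$. For any other such letter $\tilde h$, the difference $\tilde h^2-h^2=(\tilde h-h)(\tilde h+h)$ grows at least linearly. Hence
$$\frac{J(\tau)}{\phi_h(\tau)}=\frac{\lambda_h}{h'}\,\mathsf m(h(\tau))+O(e^{-\delta\tau})$$
for some $\delta>0$.

The left side lies in $\mathcal F$ and has exact order $1/\tau$, so its exponent in (4) is zero. It follows that $\mathsf m$ differs from a rational function by an exponentially small error. Asymptotic expansions are unique, so (5) is the Laurent series of this rational function at infinity and converges for large $s$. But (5) diverges for every $s$, a contradiction.

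*Step 2 (Differentiating a minimal relation).* We follow Deneufchâtel et al. (2011). Suppose that $\sum_wa_wI_w=0$ is a non-trivial finite relation over $\mathcal F$. Choose it so that the maximal word length $r$ is least and, subject to this, the number of words of length $r$ is least. Then $r\ge1$, because $I_\varnothing=1$. After division, some word $h_0w_0$ of length $r$ has coefficient $1$.

Differentiation gives
$$\sum_w\Bigl(a_w'+\sum_ha_{hw}\phi_h\Bigr)I_w=0 .$$
A word $w$ of length $r$ now has coefficient $a_w'$, which vanishes for $w=h_0w_0$. By minimality, all coefficients of the new relation vanish. Thus $a_w$ is a real constant for every word of length $r$, and
$$-a_{w_0}'=\sum_ha_{hw_0}\phi_h,\qquad a_{h_0w_0}=1 .$$
This contradicts Step 1. ∎

**The polynomial part.** Let $\mathcal E$ be the space of finite sums
$$F=\sum_{q,w}p_{q,w}\,e^qI_w,$$
where the $p_{q,w}$ are real polynomials and each exponent $q$ is zero or has negative quadratic coefficient. Define
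$$\operatorname{pol}F=p_{0,\varnothing}.$$
If $F$ vanishes near $\tau_0$, it vanishes identically. Lemma 14 and uniqueness in $\mathcal K$ then show that all $p_{q,w}$ vanish. So $\operatorname{pol}$ is a well-defined linear map, and it depends only on the values of $F$ near $\tau_0$. For a polynomial $p$ and a letter $h$, both $pF$ and $\phi_hF$ lie in $\mathcal E$, and
$$\operatorname{pol}p=p,\qquad\operatorname{pol}(pF)=p\operatorname{pol}F,\qquad\operatorname{pol}(\phi_hF)=0 .\tag{6}$$
The last identity holds because every exponent of $\phi_hF$ has negative quadratic coefficient.

A *moving polyhedron* in $\mathbb R^k$ is a family
$$C(\tau)=\{x:\langle n_i,x\rangle<h_i(\tau)\text{ for }i=1,\dots,N\},$$
with fixed vectors $n_i$, possibly zero, and arbitrary affine functions $h_i$.

**Lemma 15 (Moving polyhedra).** For each moving polyhedron, the following holds for all but finitely many base points $\tau_0$.

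(a) Near $\tau_0$, the difference $\gamma_k(C(\tau))-\gamma_k(C(\tau_0))$ is a real linear combination of functions $I_w$ with $w\ne\varnothing$.

(b) Let $R(x,\tau)$ be a polynomial of total degree at most $r$, in which $\tau^r$ has coefficient $\lambda$. Near $\tau_0$, the integral $\int_{C(\tau)}R\,d\gamma_k$ agrees with an element of $\mathcal E$ whose polynomial part is
$$\lambda\,\gamma_k(C(\tau_0))\,\tau^r+\text{terms of lower degree}.$$

**Proof of Lemma 15.** We use induction on $k$.

*Step 1 (Reductions).* Exclude the zeros of the non-constant $h_i$ as base points. A constraint with $n_i=0$ then holds or fails throughout a neighborhood of $\tau_0$. So either $C(\tau)$ is empty there, or all such constraints can be dropped. This also settles the case $k=0$.

For $k\ge1$, normalize $\|n_i\|=1$ and delete repeated constraints. If $(n_i,h_i)=-(n_j,h_j)$ for some pair, then $C(\tau)$ is always empty. Otherwise the bounding hyperplanes are pairwise distinct for all but finitely many $\tau$, and we exclude those values.

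The $i$-th facet is $h_i(\tau)n_i+C_i(\tau)$, where
$$C_i(\tau)=\bigl\{x'\in n_i^\perp:\langle n_j,x'\rangle<h_j(\tau)-\langle n_j,n_i\rangle h_i(\tau)\text{ for }j\ne i\bigr\}.$$
This is a moving polyhedron in dimension $k-1$. We also exclude its exceptional base points.

*Step 2 (Proof of (a)).* By Fubini's theorem along $n_i$, the derivative of $\gamma_k(C)$ in the $i$-th offset is $\phi(h_i)\gamma_{k-1}(C_i)$. It is continuous in the offsets as long as the hyperplanes are distinct. The chain rule gives
$$\frac{d}{d\tau}\gamma_k(C(\tau))=\sum_ih_i'\,\phi(h_i(\tau))\,\gamma_{k-1}(C_i(\tau)).$$
Terms with constant $h_i$ vanish. In each other term, one of $\pm h_i$ is a letter $h$, and $\phi\circ h_i=\phi_h$. By induction, $\gamma_{k-1}(C_i(\tau))$ is a real linear combination of the $I_w$. Integrating from $\tau_0$ proves (a).

*Step 3 (Proof of (b)).* We use a second induction, on $r$. By linearity we may assume that $R$ is a monomial. For a power of $\tau$, the claim follows from (a) and (6).

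Otherwise $R=x_lR_1$ with $\deg R_1\le r-1$, and $\lambda=0$. The divergence theorem gives
$$\int_{C(\tau)}x_lR_1\,d\gamma_k=\int_{C(\tau)}\partial_{x_l}R_1\,d\gamma_k-\sum_i(n_i)_l\,\phi(h_i(\tau))\int_{C_i(\tau)}R_1\bigl(x'+h_i(\tau)n_i,\tau\bigr)\,d\gamma_{k-1}(x').$$
Each integrand on the right is a polynomial of total degree at most $r-1$. By the two induction hypotheses, each integral lies in $\mathcal E$ and has a polynomial part of degree at most $r-1$.

If $h_i$ is constant, the factor $\phi(h_i)$ preserves this bound. If it is not, the term has polynomial part zero by (6). So the left side has a polynomial part of degree less than $r$, as claimed. ∎

**Proof of Proposition 9.** The map $g$ selects among finitely many distinct affine maps. Any two of them agree only within a hyperplane of $\mathbb R^{k+1}$. Let $C^1,\dots,C^J$ be the open cells of the arrangement of these hyperplanes. On each cell the affine maps are pointwise distinct. By continuity and connectedness, $g$ coincides there with a single one:
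$$g(x,\tau)=L_jx+s_j\tau+r_j\qquad\text{on }C^j .$$

The slices $C^j(\tau)=\{x:(x,\tau)\in C^j\}$ are moving polyhedra. For all but finitely many $\tau$ they partition $\mathbb R^k$ up to a null set, and then
$$\int\|g(x,\tau)\|^2\,d\gamma_k=\sum_j\int_{C^j(\tau)}\|L_jx+s_j\tau+r_j\|^2\,d\gamma_k .$$
The left side is constant, so its polynomial part is constant. Apply Lemma 15(b) with $r=2$ and compare coefficients of $\tau^2$. For all but finitely many $\tau_0$ we obtain
$$\sum_j\|s_j\|^2\,\gamma_k(C^j(\tau_0))=0 .$$
Each cell is open and non-empty, so its slices have positive measure for an interval of values $\tau_0$. Hence $s_j=0$ for all $j$.

The union of the cells is dense. For fixed $x$, the continuous map $\tau\mapsto g(x,\tau)$ therefore takes values in the finite set $\{L_jx+r_j\}_j$. It is thus constant. ∎

**Theorem 16 (Main Result, split formulation).** In a split problem, let each $S_t$ be a finite mixture of Gaussians that are non-degenerate on $\mathcal T$. Let $f$ be stable, with every $f(\cdot,t)$ piecewise affine. Then $f(x,t)=f(Px,t)$ for all $x$ and $t$.

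**Proof of Theorem 16.** Let $k=\dim\mathcal T$. Write the $j$-th component of $S_t$, of weight $\omega_{tj}>0$, as the image of $\gamma_k$ under an affine bijection $\Lambda_{tj}\colon\mathbb R^k\to\mathcal T$. Fix $y\in\mathcal T^\perp$ and stack all levels and components into the piecewise affine map
$$g(x,\tau)=\Bigl(\sqrt{\pi_t\omega_{tj}}\;f\bigl(\Lambda_{tj}(x)+\tau\,\Gamma_ty,\;t\bigr)\Bigr)_{t,j}.$$
Then $\int\|g(x,\tau)\|^2d\gamma_k=M(\tau y)$, which is constant by Proposition 6. Proposition 9 gives $g(\cdot,1)=g(\cdot,0)$. Hence $f(s+\Gamma_ty,t)=f(s,t)$ for all $s\in\mathcal T$. The claim follows because $y$ is arbitrary and $\Gamma_t$ is invertible. ∎

**Proof of Theorem 8.** The signal $S_t=\alpha_tX+\sigma_tPG$ is a finite Gaussian mixture. Its components are non-degenerate on $\mathcal T$, since $\sigma_t>0$. By Lemma 4, $D_\theta$ is stable and $D_\theta=PD_\theta$. Theorem 16 gives $D_\theta(x,t)=D_\theta(Px,t)$. ∎

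### A.4 Unconfined Minima for Blind Denoisers

**Proof of Theorem 10.** The architecture represents exactly the maps
$$x\longmapsto Bx+o+a\,g_{w,\beta}(x),\qquad g_{w,\beta}(x)=[\langle w,x\rangle+\beta]_+,$$
with $B\in\mathbb R^{2\times2}$, $o,a\in\mathbb R^2$, $\|w\|=1$, and $\beta\in\mathbb R$.

Normalize $\sum_t\pi_t=1$, regard $t$ as random, and write $x=(x_1,x_2)$ for the noisy input. Given $t$, the coordinates $x_1\sim\mathcal N(0,1)$ and $x_2\sim\mathcal N(0,\sigma_t^2)$ are independent, and $\mathbb E[\xi\mid x,t]=\alpha_tx_1$. Put $\bar\alpha=\sum_t\pi_t\alpha_t$ and $r=\xi-\bar\alpha x_1$. Every square-integrable function $g$ of the input satisfies
$$\mathbb E[r\,g(x)]=\sum_t\pi_t(\alpha_t-\bar\alpha)\,\mathbb E[x_1g(x)\mid t].\tag{7}$$

*Step 1 (Confined denoisers).* If $g$ is affine or depends only on $x_1$, the conditional expectation in (7) does not depend on $t$, so (7) vanishes. Hence every confined blind denoiser has loss at least $\frac12\mathbb E\,r^2$.

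*Step 2 (An oblique unit does better).* Let $\Pi$ be the $L^2$-projection onto the affine functions of $x$. By Step 1, $\Pi\xi=\bar\alpha x_1$. For fixed $(w,\beta)$, minimizing over $(B,o,a)$ is a linear least-squares problem. Its value is $\frac12(\mathbb E\,r^2-\Delta(w,\beta))$, where
$$\Delta(w,\beta)=\frac{(\mathbb E[r\,g_{w,\beta}])^2}{\|g_{w,\beta}-\Pi g_{w,\beta}\|_{L^2}^2}.$$
The denominator is positive because $g_{w,\beta}$ is not affine, so $\Delta$ is continuous.

For $g=[x_1+x_2+1]_+$, Gaussian integration by parts gives
$$\mathbb E[x_1g\mid t]=\Phi\bigl((2-\alpha_t^2)^{-1/2}\bigr).$$
This is strictly increasing in $\alpha_t\in[0,1]$. The $\alpha_t$ are not all equal, so the covariance (7) is positive. Thus $\sup\Delta>0$.

*Step 3 (The minimum is attained).* Since $g_{w,\beta}-g_{-w,-\beta}$ is affine, we have $\Delta(w,\beta)=\Delta(-w,-\beta)$. Let $\beta_j\to-\infty$, and let $w_j$ be any unit vectors. The $L^2$-normalized functions $\hat g_j$ obtained from $g_{w_j,\beta_j}$ are supported in $\{\|x\|\ge|\beta_j|\}$, so they converge weakly to zero. Hence $\mathbb E[r\hat g_j]\to0$. Since $\Pi$ has finite rank, also $\Pi\hat g_j\to0$. It follows that $\Delta(w_j,\beta_j)\to0$.

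So $\Delta$ attains a positive maximum. The loss therefore attains a minimum below $\frac12\mathbb E\,r^2$, and by Step 1 no minimizer is confined. ∎

### A.5 Consequences for Skip Connections and Regression

**Proof of Theorem 11.** Put $Y_t=p_tX+q_tG$ and $\Gamma_t=(\alpha_t^2\Sigma+\sigma_t^2I)^{1/2}$ on $\mathcal T^\perp$. The pair $(QX_t,QY_t)$ is centered, jointly Gaussian, and independent of $(PX_t,PY_t)$. The covariance of $QX_t$ is $\Gamma_t^2$, and $\mathbb E[QY_t\mid QX_t]=K_tQX_t$. Therefore $QY_t-K_tQX_t$ is centered and independent of $(X_t,PY_t)$.

Up to an additive constant, the loss is thus the risk of
$$\widetilde F(x,t)=F(x,t)-K_tQx$$
in the split problem with signal $PX_t$, target $PY_t$, and maps $\Gamma_t$. The predictor $\widetilde F$ has the same architecture, with the translated skips $\widetilde B_t=B_t-K_tQ$.

Let $v_t=Ve_t$ be the bias at level $t$. The predictor $a\widetilde F^{b,c}$ is realized by the continuous change
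$$\widetilde B_t\mapsto a\widetilde B_t(P+cQ),\qquad o_t\mapsto a(o_t+\widetilde B_t\Gamma_tb),$$
$$A\mapsto aA,\qquad W\mapsto W(P+cQ),\qquad v_t\mapsto v_t+W\Gamma_tb .$$
At a local minimum, $\widetilde F$ is therefore stable. Theorem 16 gives $\widetilde F(x,t)=\widetilde F(Px,t)=F(Px,t)$.

Finally, multiply $\widetilde B_t$, $o_t$, and $A$ on the left by $P+aQ$. As in the proof of Lemma 4, local minimality gives $Q\widetilde F=0$. Hence $\widetilde F(x,t)=P\,F(Px,t)$. ∎

**Proof of Corollary 12.** Replacing $Y$ by $\mathbb E[Y\mid X]$ changes the loss by a constant. Write $X=\Sigma^{1/2}G$, and let $\mathcal T$ be the range of $\Sigma^{1/2}U$. Then $U^\top X$ and $PG$ are linear functions of each other.

We obtain a split problem with one level, signal $PG$, target $\mathbb E[Y\mid X]$, noise $Z=QG$, and $\Gamma=I$. As a function of $G$, the network has first layer $W\Sigma^{1/2}$, which is a linear homeomorphic change of parameters. The motions (3), with $e_1=\sigma_1=1$, show that a local minimum is stable. By Theorem 16 it is a function of $PG$, that is, of $U^\top X$. ∎
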